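# On the Weak\* Convergence of Subgradients of Moreau Envelopes without Convexity

Claude

*Autonomous unpublished manuscript*

Let the norm of a Banach space be uniformly Gâteaux differentiable. Suppose that, on an open set, the Moreau envelopes (of a fixed index) of arbitrary functions are finite and converge pointwise to a finite function $g$. Three facts are proved: first, the Clarke subgradients of $g$ at a point are exactly the weak\* limits of Clarke subgradients of the envelopes at points tending to it, and there are no other cluster points; second, the Gâteaux derivatives of the envelopes exist and converge weakly\* on a dense $G_\delta$ set; third, for convex functions they do so everywhere. On connected sets the first fact has a converse, under boundedness and normalization conditions. All three facts fail for every norm which is not uniformly Gâteaux differentiable. If the functions are proper, lower semicontinuous and convex, and the limit is required to be the envelope of such a function, then the exact condition for weak\* convergence is the strict convexity of the dual norm.

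*Keywords:* Moreau envelope, Attouch's theorem, Clarke subdifferential, uniformly Gâteaux differentiable norm, weak\* convergence of subgradients, Corson compact.

*2020 Mathematics Subject Classification:* 49J52, 46B20.

## 1. Introduction

When a function is the limit of a sequence of functions, one would like to recover its subgradients from theirs. For convex functions on a reflexive space this is the content of Attouch's theorem [1]: Mosco convergence is equivalent to the graph convergence of subdifferentials together with a normalization. Attouch and Beer [2] obtained a counterpart for slice convergence in every Banach space. Levy, Poliquin and Thibault [13] gave partial extensions to primal-lower-nice functions on Hilbert spaces. In these results subgradients are approximated in norm. Pointwise convergence does not allow that, as the coordinate functionals on $\ell^2$ show, so it calls for the weak\* topology.

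Zagrodny [16] approximated subgradients in the weak\* sense for Mosco convergent convex functions on a weakly compactly generated space, provided they are uniformly bounded above on some open set; see also [17]. Without convexity, Zolezzi [20] proved an upper limit inclusion for Clarke subdifferentials of epi-convergent, locally equibounded, equi-lower semidifferentiable functions on spaces with separable dual.

The result closest to ours is the recent theorem of Zagrodny [18, Theorem 4.2] on Moreau envelopes $e_\lambda f$. It assumes that the norm is uniformly Gâteaux differentiable, that $f,f_1,f_2,\dots$ are proper, lower semicontinuous and convex, that $e_\lambda f_n(\bar x)\to e_\lambda f(\bar x)$, and that $\limsup_n e_\lambda f_n\le e_\lambda f$ near $\bar x$. It concludes that subgradients of $e_\lambda f_n$ at points tending to $\bar x$ converge weakly\* to the Gâteaux derivative of $e_\lambda f$ at $\bar x$. The proof rests on convexity and on the differentiability of $e_\lambda f$.

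Here it is shown that, for pointwise convergent envelopes and the same norms, neither property is needed. The functions $f_n$ may be arbitrary, as long as their envelopes and the limit are finite on an open set. The limit need not be known to be an envelope. The whole Clarke subdifferential of the limit is then recovered by weak\* convergent sequences, and the derivatives converge weakly\* on a dense $G_\delta$ set. Conversely, on a connected set, boundedness and convergence of subgradients, together with convergence of the values at one point, give back the convergence of the envelopes. See Theorem 4.2 below.

The assumption on the norm is necessary. For any other norm there are Lipschitz functions whose envelopes converge to an affine function while the derivatives converge at no point, see Theorem 5.1. In the convex setting of [18, Theorem 4.2], by contrast, the assumption can be relaxed exactly to the strict convexity of the dual norm, see Theorem 5.2.

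The positive results come from formulas for the upper and lower limits of subdifferentials of what we call equi-regular sequences, see Theorem 3.1. These formulas require no convergence of the functions. The upper one holds in every Banach space and turns [18, Theorem 3.1] into a necessary and sufficient condition. The lower one holds when the dual ball is a Corson compact.

## 2. Preliminaries

In what follows $E\ne\{0\}$ is a real Banach space with dual $E^*$, and $U\subset E$ is nonempty and open. Open and closed balls are written $B(x,r)$ and $B[x,r]$. The dual unit ball $B_{E^*}$ carries the weak\* topology, and $Dh(x)$ denotes a Gâteaux derivative. For $h$ Lipschitz near $x$ we put
$$
h^\circ(x;u):=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tu)-h(y)}t,\qquad d^-h(x;u):=\liminf_{t\downarrow0}\frac{h(x+tu)-h(x)}t .
$$
The Clarke subdifferential $\partial h(x)$ and the Dini subdifferential $\partial^-h(x)$ consist of the elements of $E^*$ majorized by $h^\circ(x;\cdot)$ and by $d^-h(x;\cdot)$, respectively. We use the following facts from [4, Chapter 2].

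- The set $\partial h(x)$ is nonempty, convex, weak\* compact and bounded by the Lipschitz constant. Its support function is $h^\circ(x;\cdot)$, and $h^\circ(\cdot\,;u)$ is upper semicontinuous.
- One has $\partial(-h)=-\partial h$. For convex $h$, the set $\partial h(x)$ is the subdifferential of convex analysis.
- If $Dh(x)$ exists, it belongs to $\partial h(x)$. It does exist when $\partial h(x)$ is a singleton.
- (Lebourg's theorem.) If $h$ is Lipschitz near $[x,y]$, then $h(y)-h(x)=\langle v^*,y-x\rangle$ for some $v\in[x,y]$ and $v^*\in\partial h(v)$.

The function $h$ is *regular* at $x$ if $d^-h(x;\cdot)=h^\circ(x;\cdot)$. In that case $\partial^-h(x)=\partial h(x)$, and $Dh(x)$ exists if and only if $\partial h(x)$ is a singleton.

Let each of the functions $h_1,h_2,\dots$ be Lipschitz near $x$. We call $\{v_n^*\}$ a *subgradient sequence at $x$* if $v_n^*\in\partial h_n(v_n)$ for all $n$, where $v_n\to x$ in norm. A choice made only for an infinite set of indices can be completed by taking $v_n=x$ for the others. We put
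$$
\begin{aligned}
\operatorname{Li}\partial h_n(x)&:=\{\text{weak}^*\text{ limits of convergent subgradient sequences at }x\},\\
\operatorname{Ls}\partial h_n(x)&:=\{\text{weak}^*\text{ cluster points of subgradient sequences at }x\}.
\end{aligned}
$$

The next notion is a directional version, uniform in $n$, of the approximate convexity of Ngai, Luc and Théra [14]. Its role is similar to that of equi-lower semidifferentiability in [20].

**Definition 2.1.** A sequence of functions $h_n:U\to\mathbb R$ is *equi-regular* at $\bar x\in U$ if the functions have a common Lipschitz constant on a ball around $\bar x$, and for all $u\in E$ and $\varepsilon>0$ there is $\delta>0$ such that
$$
h_n(v+su)\le\Big(1-\frac st\Big)h_n(v)+\frac st\,h_n(v+tu)+\varepsilon s \tag{1}
$$
whenever $n\in\mathbb N$, $v\in B(\bar x,\delta)$ and $0<s\le t<\delta$. A single function is called equi-regular if the corresponding constant sequence is.

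Subtract $h_n(v)$ in (1), divide by $s$, and take the upper limit defining $h_n^\circ$. For the same $n,v,t$ this gives
$$
\langle v^*,u\rangle\le\frac{h_n(v+tu)-h_n(v)}t+\varepsilon\qquad\text{for all }v^*\in\partial h_n(v). \tag{2}
$$

Convex functions provide the first example; compare [18, Lemma 2.1].

**Lemma 2.2.** *Let $U$ be convex, $\bar x\in U$, and let $h_n:U\to\mathbb R$ be continuous and convex. If $\sup_n(h_n(y)-h_n(\bar x))<\infty$ for every $y\in U$, then $\{h_n\}$ is equi-regular at $\bar x$.*

*Proof.* The supremum is a finite lower semicontinuous convex function on $U$, hence continuous, see [15]. So it is bounded by some $M$ on a ball $B(\bar x,2r)\subset U$. By convexity $|h_n-h_n(\bar x)|\le M$ on this ball, and therefore the $h_n$ have a common Lipschitz constant on $B(\bar x,r)$. Inequality (1) holds even with $\varepsilon=0$. □

The following lemma is proved by Kenderov's argument for monotone operators [12]. Results of this kind are known, see [19] for infima of smooth functions, and the proof is included for completeness.

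**Lemma 2.3.** *Assume that the dual norm is strictly convex and that $h:U\to\mathbb R$ is equi-regular at every point. Then $\partial h$ is single-valued on a dense $G_\delta$ subset of $U$.*

*Proof.* Put $m(x):=\min\{\|x^*\|\mid x^*\in\partial h(x)\}$. If $x_k\to x$ and $x_k^*\in\partial h(x_k)$, then the weak\* cluster points of $\{x_k^*\}$ lie in $\partial h(x)$. Hence $m$ is lower semicontinuous, and so it is continuous at the points of a dense $G_\delta$ set.

Let $x$ be such a point, and suppose that $\|y^*\|>m(x)$ for some $y^*\in\partial h(x)$. Take a unit vector $u$ and $\varepsilon>0$ with $\langle y^*,u\rangle>m(x)+3\varepsilon$. For small $t>0$, apply (2) at $x$ in the direction $u$ and at $x+tu$ in the direction $-u$. Adding the two inequalities, we get
$$
\langle z^*,u\rangle\ge\langle y^*,u\rangle-2\varepsilon>m(x)+\varepsilon\qquad\text{for all }z^*\in\partial h(x+tu).
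$$
This contradicts the continuity of $m$ at $x$. Thus the norm is constant on the convex set $\partial h(x)$, which must be a singleton. □

A compact space is a *Corson compact* if it embeds in some $\Sigma(\Gamma)$, the subspace of $\mathbb R^\Gamma$ formed by the points with countable support. The ball $B_{E^*}$ is a Corson compact whenever $E$ is a closed subspace of a weakly compactly generated space, see [7]. In place of metrizability we shall use the following standard closing-off argument; compare [8].

**Lemma 2.4.** *Let $K$ be a Corson compact, $p\in K$, and let $A_n\subset K$ be nonempty. If every neighbourhood of $p$ meets all but finitely many $A_n$, then there are $a_n\in A_n$ with $a_n\to p$.*

*Proof.* We may assume that $K\subset\Sigma(\Gamma)$ with $\Gamma\neq\emptyset$ and, after a translation, that $p=0$. For a nonempty finite $F\subset\Gamma$ put $|a|_F:=\max_{\gamma\in F}|a(\gamma)|$. By assumption we can choose $a_{n,F}\in A_n$ with $|a_{n,F}|_F\to0$ as $n\to\infty$.

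Start from one element of $\Gamma$ and repeatedly adjoin the supports of all $a_{n,F}$ with $F$ contained in the set already built. After countably many steps we obtain a countable set $\Gamma_0$ containing the support of $a_{n,F}$ for all $n$ and all nonempty finite $F\subset\Gamma_0$.

Write $\Gamma_0$ as the union of nonempty finite sets $F_1\subset F_2\subset\cdots$. Choose $n_1<n_2<\cdots$ with $|a_{n,F_k}|_{F_k}<1/k$ for $n\ge n_k$. Put $a_n:=a_{n,F_k}$ for $n_k\le n<n_{k+1}$, and choose the first terms arbitrarily. The coordinates of $a_n$ in $\Gamma_0$ tend to zero, and the others vanish for $n\ge n_1$. □

For $u\in E$ and $\tau>0$ put
$$
\eta_u(\tau):=\sup_{\|y\|=1}\tau^{-1}\big(\|y+\tau u\|+\|y-\tau u\|-2\big).
$$
The function $\eta_u$ is nondecreasing, and by homogeneity
$$
\|y+tu\|+\|y-tu\|-2\|y\|\le t\,\eta_u(t/\|y\|)\qquad(y\ne0,\ t>0). \tag{3}
$$
The norm is *uniformly Gâteaux differentiable* (UG) if $\eta_u(\tau)\to0$ as $\tau\downarrow0$ for every $u\in E$. Three known theorems will be needed.

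**(F1)** The norm is UG if and only if $a_k^*-b_k^*\to0$ weakly\* whenever $\|a_k^*\|=\|b_k^*\|=1$ and $\|a_k^*+b_k^*\|\to2$, see [5, Theorem II.6.7]. In particular, the dual of a UG norm is strictly convex.

**(F2)** If the norm is UG, then $B_{E^*}$ is a uniform Eberlein compact [6], and hence a Corson compact.

**(F3)** If the norm is Gâteaux differentiable off zero, in particular if the dual norm is strictly convex, then $B_{E^*}$ is sequentially compact [9].

Finally, the *Moreau envelope* of index $\lambda>0$ of a function $f:E\to\mathbb R\cup\{+\infty\}$ is
$$
e_\lambda f(x):=\inf_{z\in E}\Big(f(z)+\frac1{2\lambda}\|x-z\|^2\Big).
$$
A function given on a subset of $E$ is extended by $+\infty$.

## 3. Weak\* limits of subgradients

The theorem below describes the limits of the subdifferentials of an equi-regular sequence by means of the pointwise upper and lower limits of the functions. The minimization over finite-dimensional subspaces in its proof is a device familiar from Ioffe's approximate subdifferential [10].

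**Theorem 3.1.** *Let $\{h_n\}$ be equi-regular at $\bar x\in U$. For $y$ near $\bar x$ put*
$$
\underline h(y):=\liminf_{n\to\infty}\big(h_n(y)-h_n(\bar x)\big),\qquad \overline h(y):=\limsup_{n\to\infty}\big(h_n(y)-h_n(\bar x)\big).
$$
*Then:*

(i) *$\overline h$ is regular at $\bar x$, and $\partial\overline h(\bar x)$ is the weak\* closed convex hull of $\operatorname{Ls}\partial h_n(\bar x)$;*

(ii) *all subgradient sequences at $\bar x$ converge weakly\* to $x^*$ if and only if $D\overline h(\bar x)$ exists and equals $x^*$;*

(iii) *$\operatorname{Li}\partial h_n(\bar x)\subset\partial^-\underline h(\bar x)$, with equality if $B_{E^*}$ is a Corson compact.*

*Proof.* We may assume that $h_n(\bar x)=0$. Let $L$ be a common Lipschitz constant of the $h_n$ on $B(\bar x,\rho)\subset U$. Then $\underline h$ and $\overline h$ are $L$-Lipschitz on this ball, and all subgradient sequences at $\bar x$ are bounded.

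Let $v_n\to\bar x$, $v_n^*\in\partial h_n(v_n)$, $u\in E$ and $\varepsilon>0$. For every sufficiently small $t>0$, inequality (2) gives
$$
\langle v_n^*,u\rangle\le\frac{h_n(\bar x+tu)+2L\|v_n-\bar x\|}t+\varepsilon
$$
for all large $n$. Letting $n\to\infty$, then $t\downarrow0$, and then $\varepsilon\downarrow0$, we obtain
$$
\limsup_n\langle v_n^*,u\rangle\le d^-\overline h(\bar x;u),\qquad \liminf_n\langle v_n^*,u\rangle\le d^-\underline h(\bar x;u). \tag{4}
$$

(i) Fix $u\in E$. Choose $y_k\to\bar x$ and $t_k\downarrow0$, with $[y_k,y_k+t_ku]\subset B(\bar x,\rho)$, such that
$$
Q_k:=\frac{\overline h(y_k+t_ku)-\overline h(y_k)}{t_k}\longrightarrow\overline h^{\,\circ}(\bar x;u).
$$
For bounded real sequences one has $\limsup\alpha_n-\limsup\beta_n\le\limsup(\alpha_n-\beta_n)$. So there are $n_1<n_2<\cdots$ with
$$
\frac{h_{n_k}(y_k+t_ku)-h_{n_k}(y_k)}{t_k}\ge Q_k-\frac1k .
$$
By Lebourg's theorem the left side equals $\langle v_{n_k}^*,u\rangle$ for some $v_{n_k}\in[y_k,y_k+t_ku]$ and $v_{n_k}^*\in\partial h_{n_k}(v_{n_k})$. A weak\* cluster point of $\{v_{n_k}^*\}$ belongs to $\operatorname{Ls}\partial h_n(\bar x)$, and its value at $u$ is at least $\overline h^{\,\circ}(\bar x;u)$. Together with (4), this yields
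$$
\overline h^{\,\circ}(\bar x;u)\le\sup\{\langle x^*,u\rangle\mid x^*\in\operatorname{Ls}\partial h_n(\bar x)\}\le d^-\overline h(\bar x;u)\le\overline h^{\,\circ}(\bar x;u).
$$
Thus $\overline h$ is regular at $\bar x$, and the two sets in (i) have the same support function.

(ii) By (i), $D\overline h(\bar x)=x^*$ if and only if $\operatorname{Ls}\partial h_n(\bar x)=\{x^*\}$. A bounded sequence in $E^*$ converges weakly\* to $x^*$ exactly when it has no other cluster point.

(iii) The inclusion follows from (4). For the converse let $x^*\in\partial^-\underline h(\bar x)$, so that $\|x^*\|\le L$. Fix a finite-dimensional subspace $F\ne\{0\}$ of $E$ and $\varepsilon\in(0,\rho)$. Since $\underline h$ is Lipschitz and the unit sphere of $F$ is compact, there is $r\in(0,\varepsilon)$ such that
$$
\underline h(\bar x+u)-\langle x^*,u\rangle\ge-\varepsilon r/2\qquad\text{for all }u\in F\text{ with }\|u\|=r.
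$$
The functions
$$
\varphi_n(u):=h_n(\bar x+u)-\langle x^*,u\rangle+\varepsilon\|u\|,\qquad u\in F\cap B[0,r],
$$
have a common Lipschitz constant, and $\liminf_n\varphi_n(u)\ge\varepsilon r/2$ when $\|u\|=r$. By compactness, for all large $n$ the function $\varphi_n$ is positive on this whole sphere. As $\varphi_n(0)=0$, it then attains its minimum at some $u_n$ with $\|u_n\|<r$. For $v:=\bar x+u_n$ it follows that
$$
\langle x^*,w\rangle\le h_n^\circ(v;w)+\varepsilon\|w\|\qquad\text{for all }w\in F.
$$
The right side is the support function of the compact convex set $\{v^*|_F\mid v^*\in\partial h_n(v)\}+\varepsilon B_{F^*}$, so this set contains $x^*|_F$. We have shown that for all large $n$ there are $v$ and $v^*\in\partial h_n(v)$ with
$$
\|v-\bar x\|<\varepsilon\quad\text{and}\quad\|(v^*-x^*)|_F\|\le\varepsilon. \tag{5}
$$

If $B_{E^*}$ is a Corson compact, then so is $K:=LB_{E^*}\times[0,\rho]$. Since $F$ and $\varepsilon$ were arbitrary, (5) shows that Lemma 2.4 applies to $p:=(x^*,0)$ and
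$$
A_n:=\{(v^*,\|v-\bar x\|)\mid v\in B(\bar x,\rho),\ v^*\in\partial h_n(v)\}.
$$
It yields a subgradient sequence at $\bar x$ converging weakly\* to $x^*$. □

**Remark 3.2.** Part (ii) contains [18, Theorem 3.1]. Indeed, let $h,h_n$ be continuous and convex on a ball around $\bar x$. Assume that $h_n(\bar x)\to h(\bar x)$, $\limsup_nh_n\le h$ and $Dh(\bar x)=x^*$. Lemma 2.2 applies, and the convex function $\overline h$ is majorized by $h-h(\bar x)$, with equality at $\bar x$. Hence $\partial\overline h(\bar x)\subset\partial h(\bar x)=\{x^*\}$, and all subgradient sequences at $\bar x$ converge weakly\* to $x^*$.

For pointwise convergence we obtain a theorem of Attouch type.

**Theorem 3.3.** *Assume that $B_{E^*}$ is a Corson compact and that $U$ is connected. Let $\{h_n\}$ be equi-regular at every point of $U$, and let $\{h_n(x_0)\}$ converge in $\mathbb R$ for some $x_0\in U$. Then $\{h_n\}$ converges pointwise to a function $h:U\to\mathbb R$ if and only if $\operatorname{Li}\partial h_n(x)\ne\emptyset$ for all $x\in U$. In this case $h$ is equi-regular and regular at every point, and*
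$$
\operatorname{Li}\partial h_n(x)=\operatorname{Ls}\partial h_n(x)=\partial h(x)\qquad\text{for all }x\in U. \tag{6}
$$

*Proof.* Suppose that $h_n\to h$ pointwise. Lipschitz estimates and (1) pass to the limit, so $h$ is equi-regular. At any $x\in U$ we have $\underline h=\overline h=h-h(x)$. By Theorem 3.1, $h$ is regular at $x$ and
$$
\operatorname{Li}\partial h_n(x)\subset\operatorname{Ls}\partial h_n(x)\subset\partial h(x)=\partial^-h(x)=\operatorname{Li}\partial h_n(x).
$$
This is (6), and in particular the lower limit is nonempty.

Conversely, suppose that all the lower limits are nonempty, and let $[x,x+u]\subset U$. For $t\in[0,1]$ choose $x_t^*\in\operatorname{Li}\partial h_n(x+tu)$ and put $\psi_n(t):=h_n(x+tu)-h_n(x)$. By compactness of the segment, the $\psi_n$ have a common Lipschitz constant.

Let $\psi$ be the uniform limit of a subsequence $\{\psi_{n_k}\}$, and let $t\in(0,1)$ be a point of differentiability of $\psi$. Apply the inclusion in Theorem 3.1(iii) to $\{h_{n_k}\}$ at $x+tu$, and evaluate it in the directions $u$ and $-u$. This gives $\psi'(t)=\langle x_t^*,u\rangle$. Since $\psi$ is Lipschitz and $\psi(0)=0$, it does not depend on the subsequence.

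By the Arzelà–Ascoli theorem $\{\psi_n\}$ converges, and so does $\{h_n(x+u)-h_n(x)\}$. It remains to join $x_0$ to any point of $U$ by a polygonal line in $U$. □

**Remark 3.4.** By Lemma 2.2, if $B_{E^*}$ is a Corson compact, then (6) holds for all continuous convex functions converging pointwise to a finite limit on an open convex set. Unlike in [16], neither Mosco convergence nor weak compact generation is assumed. On the other hand, [16] admits functions with infinite values, which Theorem 3.3 does not.

Some condition on the space is needed. On $\ell^\infty$ the functions $h_n(x):=\max_{k\le n}x_k$ converge to $h(x):=\sup_kx_k$. Their subgradients lie in $\ell^1$, which is weakly sequentially complete, so $\operatorname{Li}\partial h_n(0)\subset\ell^1$. But $\partial h(0)$ contains the limit along any free ultrafilter.

## 4. On weak\* convergence of subgradients of nonconvex Moreau envelopes

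For a UG norm, the regularity of the negative of a single envelope was established in [11]; see [3] for distance functions. We need estimates which are uniform in $n$. The next lemma shows that they follow from a pointwise bound on the envelopes, with no common minorant assumed for the functions themselves.

**Lemma 4.1.** *Let the norm be UG, $\lambda>0$ and $\bar x\in U$. Let $f_n:E\to\mathbb R\cup\{+\infty\}$ be functions whose envelopes $g_n:=e_\lambda f_n$ are finite on $U$ and satisfy*
$$
\inf_n\big(g_n(y)-g_n(\bar x)\big)>-\infty\qquad\text{for all }y\in U.
$$
*Then $\{-g_n\}$ is equi-regular at $\bar x$. In particular, an envelope which is finite on $U$ is locally Lipschitz there.*

*Proof.* Translating, multiplying $f_n$ by $2\lambda$, adding constants and shrinking $U$, we may assume that $\bar x=0$, $\lambda=1/2$, $g_n(0)=0$, and that $U$ is a ball centred at $0$.

We first show that near $0$ all the infima can be taken over one bounded set. Each $g_n$ is upper semicontinuous, being an infimum of continuous functions. So the sets $\{y\in U\mid g_n(y)\ge-m\text{ for all }n\}$, $m\in\mathbb N$, are closed in $U$, and they cover $U$. By Baire's theorem one of them contains a ball $B[a,r]$ with $r>0$. Increasing $m$, we get
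$$
g_n\ge-m\quad\text{on }S:=B[a,r]\cup\{-a\},\quad\text{for all }n.
$$
By (3) with $t=1$, there is $R_0\ge\|a\|+r$ such that
$$
\|z-a\|+\|z+a\|\le2\|z\|+r/2\qquad\text{whenever }\|z\|\ge R_0.
$$
For such $z$, the distances from $z$ to $B[a,r]$ and to $-a$ are $\|z-a\|-r$ and $\|z+a\|$. Both are attained, and their sum is at most $2\|z\|-r/2$. Put $\rho:=r/8$. Then some $y\in S$ satisfies $\|y-z\|\le\|z\|-2\rho$, and therefore
$$
f_n(z)\ge g_n(y)-\|y-z\|^2\ge-m-(\|z\|-2\rho)^2 .
$$
Consequently, for all $n$, $\|v\|\le\rho$ and $\|z\|\ge R_0$,
$$
f_n(z)+\|v-z\|^2\ge-m-(\|z\|-2\rho)^2+(\|z\|-\rho)^2=2\rho\|z\|-m-3\rho^2. \tag{7}
$$

Choose $z_n$ with $f_n(z_n)+\|z_n\|^2\le1$. By (7) with $v=0$, the sequence $\{z_n\}$ is bounded. Since $g_n(v)\le1+\|v-z_n\|^2$, the $g_n$ are uniformly bounded above on $B[0,\rho]$, a ball contained in $U$. Using (7) again, we find $R>0$ such that
$$
-g_n(v)=\sup\{-f_n(z)-\|v-z\|^2\mid \|z\|\le R,\ f_n(z)<\infty\} \tag{8}
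$$
for all $n$ and all $v\in B[0,\rho]$. In particular, every $g_n$ is $2(R+\rho)$-Lipschitz on $B[0,\rho]$.

It remains to verify (1). Fix $u\in E$, and let $\|y\|\le R+\rho$ and $0<s\le t$. Put $\alpha:=\|y+tu\|-\|y\|$ and $\beta:=\|y-tu\|-\|y\|$. By the convexity of $\|\cdot\|^2$,
$$
\begin{aligned}
\frac{\|y+tu\|^2-\|y\|^2}t-\frac{\|y+su\|^2-\|y\|^2}s
&\le\frac{\|y+tu\|^2+\|y-tu\|^2-2\|y\|^2}t\\
&=\frac{2\|y\|(\alpha+\beta)+\alpha^2+\beta^2}t\\
&\le2(R+\rho)\,\eta_u(\sqrt t)+4\sqrt t\,\|u\|+2t\|u\|^2 .
\end{aligned}
$$
The last step uses $|\alpha|,|\beta|\le t\|u\|$ and, when $\|y\|>\sqrt t$, also (3).

The final bound does not depend on $y$ and tends to zero with $t$. So, given $\varepsilon>0$, all the functions $v\mapsto-f_n(z)-\|v-z\|^2$ occurring in (8) satisfy (1) with one and the same $\delta$. We take $\delta\le\rho/(1+\|u\|)$, so that the points involved stay in $B[0,\rho]$. Inequality (1) is preserved under suprema, and hence it holds for the functions $-g_n$.

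The last assertion of the lemma is the case of a constant sequence. □

We come to the main result. The functions $f_n$ are not assumed to be convex or lower semicontinuous.

**Theorem 4.2.** *Let the norm of $E$ be uniformly Gâteaux differentiable, let $U$ be connected and let $\lambda>0$. Let $f_n:E\to\mathbb R\cup\{+\infty\}$ be functions whose envelopes $g_n:=e_\lambda f_n$ are finite on $U$. The following are equivalent:*

(a) *$\{g_n\}$ converges pointwise to a function $g:U\to\mathbb R$;*

(b) *$\{g_n(x_0)\}$ converges in $\mathbb R$ for some $x_0\in U$, and at every $x\in U$ all subgradient sequences of $\{g_n\}$ are bounded and at least one of them converges weakly\*.*

*If these conditions hold, then $g$ is locally Lipschitz and:*

(i) *$\operatorname{Li}\partial g_n(x)=\operatorname{Ls}\partial g_n(x)=\partial g(x)$ for every $x\in U$;*

(ii) *all subgradient sequences at a point $x\in U$ converge weakly\* if and only if $g$ is Gâteaux differentiable at $x$, and then their limit is $Dg(x)$;*

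(iii) *there is a dense $G_\delta$ subset $G$ of $U$ such that, for every $x\in G$, the functions $g,g_1,g_2,\dots$ are Gâteaux differentiable at $x$ and $Dg_n(x)\to Dg(x)$ weakly\*;*

(iv) *if all $f_n$ are convex, one can take $G=U$.*

*Proof.* We claim that under either condition $\{-g_n\}$ is equi-regular at every $x\in U$. Under (a) this is Lemma 4.1.

Assume (b). Each $g_n$ is locally Lipschitz by Lemma 4.1. Suppose that the subdifferentials $\partial g_n$ have no common bound on any ball around $x$. The same is then true after finitely many indices are discarded. So we can choose $n_1<n_2<\cdots$, points $v_{n_k}\in U\cap B(x,1/k)$ and $v_{n_k}^*\in\partial g_{n_k}(v_{n_k})$ with $\|v_{n_k}^*\|>k$, which contradicts (b). By Lebourg's theorem the $g_n$ therefore have a common Lipschitz constant on a ball around $x$. Lemma 4.1, applied on this ball, proves the claim.

By (F2), Theorem 3.3 applies to $h_n:=-g_n$. Recall that $\partial h_n=-\partial g_n$ and that subgradient sequences of an equi-regular sequence are bounded. We obtain the equivalence of (a) and (b), assertion (i), and the fact that $-g$ is equi-regular and regular at every point.

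(ii) If all subgradient sequences at $x$ converge, then they have the same limit, because the even terms of one can be combined with the odd terms of another. So they all converge if and only if $\operatorname{Ls}\partial g_n(x)=\partial g(x)$ is a singleton. By the regularity of $-g$, this means that $Dg(x)$ exists.

(iii) By (F1), Lemma 2.3 applies to each of $-g,-g_1,-g_2,\dots$. Let $G$ be the intersection of the resulting dense $G_\delta$ sets. For $x\in G$, the sequence $\{Dg_n(x)\}$ is a subgradient sequence at $x$, and (ii) applies.

(iv) Let $\phi$ be one of $g,g_1,g_2,\dots$ and let $x\in U$. Since $\phi$ is convex and Lipschitz near $x$, its directional derivative $\phi'(x;\cdot)$ is continuous and sublinear. Since $-\phi$ is regular at $x$ (for $g_n$, apply Theorem 3.1(i) to a constant sequence), the function $-\phi'(x;\cdot)=(-\phi)^\circ(x;\cdot)$ is sublinear too. Hence $\phi'(x;\cdot)$ is linear and $D\phi(x)$ exists. The convergence follows from (ii). □

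Conclusions (i)–(iv) are local, so they follow from (a) on any open set. Part (iv) is the assertion in the form announced in the abstract of [18]. In [18, Theorem 4.2] the comparison function is assumed to be the envelope of a convex function.

Indicator functions give a consequence which covers the Wijsman convergence of nonconvex sets.

**Corollary 4.3.** *Let the norm be UG, and let $C_n\subset E$ be nonempty sets whose distance functions $d_n$ converge pointwise to $d:E\to\mathbb R$. Then $\operatorname{Li}\partial d_n(x)=\operatorname{Ls}\partial d_n(x)=\partial d(x)$ whenever $d(x)>0$.*

*Proof.* The function $d_n^2$ is the envelope of index $1/2$ of the indicator function of $C_n$. For a nonnegative Lipschitz function $\phi$ one has $(\phi^2)^\circ(v;\cdot)=2\phi(v)\phi^\circ(v;\cdot)$, and so $\partial(\phi^2)(v)=2\phi(v)\partial\phi(v)$. Since $d_n(v_n)\to d(x)>0$ whenever $v_n\to x$, the assertion follows from Theorem 4.2(i). □

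## 5. On the necessity of the assumptions on the norm

In this section it is shown that each of the conclusions (i)–(iv) of Theorem 4.2, when required for all sequences satisfying (a), characterizes uniformly Gâteaux differentiable norms.

**Theorem 5.1.** *Assume that the norm of $E$ is not UG, and let $\lambda>0$.*

(i) *There are convex $1$-Lipschitz functions $f_n:E\to\mathbb R$ such that $\{e_\lambda f_n\}$ converges pointwise to a finite function, but no sequence $v_n^*\in\partial(e_\lambda f_n)(0)$ converges weakly\*.*

(ii) *There are $1$-Lipschitz functions $f_n:E\to\mathbb R$ and a continuous affine function $f$ such that $e_\lambda f_n\to e_\lambda f$ pointwise, but for no $x\in E$ is there a weakly\* convergent sequence $v_n^*\in\partial(e_\lambda f_n)(x)$.*

*Proof.* By (F1), after passing to a subsequence and scaling $u$, there are unit functionals $a_k^*,b_k^*$ and a vector $u\in E$ with
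$$
\|a_k^*+b_k^*\|\to2\quad\text{and}\quad0<\langle a_k^*-b_k^*,u\rangle\to2 .
$$
We may assume that $\{a_k^*\}$ and $\{b_k^*\}$ converge weakly\*. Indeed, if the dual norm is not strictly convex we take constant sequences, and otherwise we use (F3). Put
$$
c_k^*:=\frac{a_k^*+b_k^*}2,\qquad d_k^*:=\frac{a_k^*-b_k^*}2,\qquad u_k:=\frac u{\langle d_k^*,u\rangle},
$$
and let $c^*,d^*$ be the weak\* limits of $\{c_k^*\}$ and $\{d_k^*\}$. Then $\langle d_k^*,u_k\rangle=1$, and $u_k\to u$ in norm. Choose positive numbers $\varepsilon_k\to0$ and unit vectors $w_k$ such that both $\langle a_k^*,w_k\rangle$ and $\langle b_k^*,w_k\rangle$ are at least $1-\varepsilon_k$. Put $t_k:=2\lambda\varepsilon_k$.

For $s\in\mathbb R$ consider
$$
p_{k,s}(x):=\langle c_k^*,x\rangle+|\langle d_k^*,x\rangle-s|=\max\{\langle a_k^*,x\rangle-s,\ \langle b_k^*,x\rangle+s\}.
$$
This function and its envelope are convex and $1$-Lipschitz. Moreover,
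$$
p_{k,s}-\frac\lambda2\le e_\lambda p_{k,s}\le p_{k,s}-\frac\lambda2+\frac{t_k}2. \tag{9}
$$
The first inequality follows from the Lipschitz property and $\tau^2/(2\lambda)-\tau\ge-\lambda/2$. The second follows by taking $z=x-\lambda w_k$ in the infimum.

Suppose that $\sigma:=\langle d_k^*,x\rangle-s$ satisfies $|\sigma|\ge t_k$, and let $v^*\in\partial(e_\lambda p_{k,s})(x)$. By convexity and (9),
$$
-\sigma\langle v^*,u_k\rangle\le e_\lambda p_{k,s}(x-\sigma u_k)-e_\lambda p_{k,s}(x)\le-\sigma\langle c_k^*,u_k\rangle-|\sigma|+\frac{t_k}2 .
$$
Hence
$$
\operatorname{sign}(\sigma)\,\langle v^*-c_k^*,u_k\rangle\ge\frac12. \tag{10}
$$

(i) Put $f_{2k-1}:=p_{k,-t_k}$ and $f_{2k}:=p_{k,t_k}$. By (9) the envelopes converge pointwise to $c^*+|d^*|-\lambda/2$. Suppose that some sequence $v_n^*\in\partial(e_\lambda f_n)(0)$ converges weakly\* to $v^*$. Then (10), used along the odd and along the even indices, gives
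$$
\langle v^*-c^*,u\rangle\ge\frac12\quad\text{and}\quad\langle v^*-c^*,u\rangle\le-\frac12, \tag{11}
$$
which is impossible.

(ii) For $i\in\{0,\dots,5\}$ put
$$
q_{k,i}:=\inf\{p_{k,lt_k}\mid l\in\mathbb Z,\ l\equiv i\ (\mathrm{mod}\ 6)\}.
$$
These functions are $1$-Lipschitz, and $c_k^*\le q_{k,i}\le c_k^*+3t_k$. Let $\{f_n\}$ be the sequence $q_{1,0},\dots,q_{1,5},q_{2,0},\dots$. The envelope of an infimum is the infimum of the envelopes, so (9) holds with $q_{k,i}$ in place of $p_{k,s}$. Thus $e_\lambda f_n\to c^*-\lambda/2$ pointwise. This limit is the envelope of $f:=c^*+\frac\lambda2(\|c^*\|^2-1)$.

Fix $x\in E$ and $k\in\mathbb N$. Choose $l\in\mathbb Z$ with $\langle d_k^*,x\rangle-lt_k\in[t_k,2t_k]$, and let $i$ be its residue modulo $6$. Every other $l'$ with this residue satisfies $|\langle d_k^*,x\rangle-l't_k|\ge4t_k$. By (9),
$$
e_\lambda p_{k,l't_k}(x)\ge e_\lambda p_{k,lt_k}(x)+\frac32t_k .
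$$
Since all these envelopes are $1$-Lipschitz, $e_\lambda q_{k,i}=e_\lambda p_{k,lt_k}$ on $B(x,t_k/2)$. By (10), every $v^*\in\partial(e_\lambda q_{k,i})(x)$ satisfies $\langle v^*-c_k^*,u_k\rangle\ge1/2$.

The same argument with the interval $[-2t_k,-t_k]$ gives a residue $i'$ such that every $v^*\in\partial(e_\lambda q_{k,i'})(x)$ satisfies $\langle v^*-c_k^*,u_k\rangle\le-1/2$. This holds for every $k$. A weak\* limit of a sequence $v_n^*\in\partial(e_\lambda f_n)(x)$ would therefore again satisfy (11). □

In the second example the limit is affine and the subgradients are bounded, so conclusions (i), (ii) and (iii) of Theorem 4.2 all fail. The first example contradicts conclusion (iv).

We finish with the convex setting of [18, Theorem 4.2], in which the comparison function is itself an envelope. The sufficiency below rests on the classical duality between strict convexity and smoothness. The necessity comes from the preceding construction.

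**Theorem 5.2.** *For a Banach space $E$ and $\lambda>0$ the following are equivalent:*

(a) *the dual norm is strictly convex;*

(b) *whenever $f,f_1,f_2,\dots$ are proper lower semicontinuous convex functions on $E$ and $\bar x\in E$ is such that $e_\lambda f_n(\bar x)\to e_\lambda f(\bar x)$ and $\limsup_ne_\lambda f_n\le e_\lambda f$ near $\bar x$, every subgradient sequence of $\{e_\lambda f_n\}$ at $\bar x$ converges weakly\*.*

*In this case $e_\lambda f$ is Gâteaux differentiable and the limit in* (b) *is $D(e_\lambda f)(\bar x)$.*

*Proof.* Assume (a). Envelopes of proper lower semicontinuous convex functions are finite, convex and continuous, and the Fenchel conjugate of $e_\lambda f$ is $f^*+\frac\lambda2\|\cdot\|^2$. Hence $\partial(e_\lambda f)(\bar x)$ is the nonempty set of maximizers of
$$
x^*\mapsto\langle x^*,\bar x\rangle-f^*(x^*)-\frac\lambda2\|x^*\|^2 .
$$
This function is strictly concave where it is finite, so the set is a singleton. Thus $D(e_\lambda f)(\bar x)$ exists, and Remark 3.2 gives (b) with this limit.

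If (a) fails, then the norm is not UG, and the construction in Theorem 5.1(i) is carried out with constant sequences $\{a_k^*\}$ and $\{b_k^*\}$. The function $f:=c^*+|d^*|$ then equals $p_{k,0}$ for every $k$. Letting $k\to\infty$ in (9), we get $e_\lambda f=f-\lambda/2$. So the envelopes constructed there converge pointwise to $e_\lambda f$, and (b) fails at $\bar x=0$. □
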